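# When is there a greatest weak barycenter? An antilattice theorem for the convex order

Claude

*Autonomous unpublished manuscript*

**Abstract.** After centering, the weak barycenters of a family of probability distributions are its common lower bounds in convex order. On the line, one of them dominates all the others. Cazelles, Tobar and Fontbona asked when this remains true in dimension $d\ge2$. We answer the question for finite families of distributions that vanish on Lipschitz hypersurfaces, and in particular for absolutely continuous ones: a greatest weak barycenter exists only if it is a translate of one of the inputs. The same holds for compact populations with uniformly bounded densities and full support. For least upper bounds of finite families it holds with no regularity assumption. The convex order thus satisfies an analogue of Kadison's antilattice theorem, as does the Blackwell order with at least three states. We also construct, for every log-concave family, a weak barycenter that dominates all the others after a random change of sign and a dilation by $40d$. The order $d$ is optimal, and log-concavity cannot be dropped.

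## 1 Introduction

Optimal weak transport [7] compares two distributions through the conditional means of a coupling. Cazelles, Tobar and Fontbona [5] used it to define *weak barycenters*, which they interpret as the laws of latent variables common to all the inputs. These are far from unique. Any law below a weak barycenter in convex order is again one, down to a Dirac mass that retains nothing but a mean.

To capture all the geometry that the inputs share, one needs a weak barycenter that dominates every other. It always exists when $d=1$. Finding conditions for its existence when $d\ge2$ is the second open problem in the discussion of [5].

The goal of this work is to solve that problem for regular inputs. If one centered input lies below all the others, its translate is clearly the greatest weak barycenter. We prove that *this is the only case*. It was known from examples that the multivariate convex order is not a lattice [2, 15]. Our result shows that every incomparable pair of centered densities is such an example. The model is Kadison's theorem [9], according to which two self-adjoint operators have an infimum only if they are comparable.

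A second goal is to find a substitute for the missing object. John's ellipsoid lies inside a convex body and contains it after a dilation by $d$. We prove a statement of this kind for the weak barycenters of log-concave distributions, with the optimal order in $d$ and no dependence on the number of inputs.

**Organisation of the paper.** Sec. 2 recalls the setting and earlier work. Sec. 3 states the antilattice theorem for finite families, populations and upper bounds, and interprets it. Sec. 4 constructs a weak barycenter that is greatest up to dilation. Sec. 5 tests the hypotheses on examples, and Sec. 6 lists the remaining questions. The proofs are in the Appendix.

## 2 Background: convex order and weak barycenters

**Convex order.** Let $\mathcal P_p(\mathbb R^d)$ be the set of laws with finite $p$-th moment, with the Wasserstein distance $W_p$. We write $m(\nu)$ for the mean of $\nu$ and $\hat\nu$ for its centered version. For $\eta,\nu\in\mathcal P_1(\mathbb R^d)$, the relation $\eta\le_c\nu$ means that $\int f\,d\eta\le\int f\,d\nu$ for all convex $f:\mathbb R^d\to\mathbb R$. It is enough to test Lipschitz convex functions, so the relation is $W_1$-closed. By Strassen's theorem [17], it holds exactly when there is a *martingale coupling*, that is, $X\sim\eta$ and $Y\sim\nu$ with $\mathbb E[Y|X]=X$.

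For a nonempty family $\mathcal F\subset\mathcal P_1(\mathbb R^d)$ of centered laws, set
$$\mathcal B(\mathcal F)=\{\eta:\ \eta\le_c\nu\ \text{ for all }\nu\in\mathcal F\}.$$
This set is convex, is $W_1$-compact and contains $\delta_0$.

**Weak barycenters.** The quadratic weak transport cost is $V(\mu|\nu)=\inf_{\eta\le_c\nu}W_2^2(\mu,\eta)$, see [6, 7]. The weak barycenters of a population $\mathbb Q\in\mathcal P_2(\mathcal P_2(\mathbb R^d))$ are the minimisers of $\mu\mapsto\int V(\mu|\nu)\,d\mathbb Q(\nu)$. A finite family corresponds to $\mathbb Q=\sum_i\lambda_i\delta_{\nu_i}$, with positive weights. The following description is Proposition 2 of [5] in the finite case, and the same argument covers populations.

**Lemma 1.** *Let $\mathcal F_{\mathbb Q}=\{\hat\nu:\nu\in\operatorname{supp}\mathbb Q\}$. A law $\mu$ is a weak barycenter of $\mathbb Q$ if and only if $m(\mu)=\int m(\nu)\,d\mathbb Q(\nu)$ and $\hat\mu\in\mathcal B(\mathcal F_{\mathbb Q})$.*

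**Lattice properties.** On the line, $\mathcal B(\mathcal F)$ has a greatest element by the work of Kertz and Rösler [10]. Müller and Scarsini [15] showed that the lattice property fails in higher dimension. Bertschinger and Rauh [2] did the same for the Blackwell order, using two zonotopes whose intersection is not a zonotope. These works give particular counterexamples and do not determine when an infimum exists. More recently, Krannich [13] obtained multi-marginal and dual formulations for weak barycenters, with either order of the arguments of $V$, and noted that minimisers need not be unique.

Our proofs draw on two classical ideas. Johansen [8] and Bronshtein [4] showed that indecomposable convex functions are dense when $d\ge2$. Shephard [16] and McMullen [14] proved that polytopes are indecomposable by following chains of rigid faces. The difficulty here is that the decomposition we obtain is valid only on the support of an unknown measure, which might be singular or totally disconnected.

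## 3 Greatest weak barycenters and the antilattice theorem

### 3.1 Definition and main result

**Definition 1.** A weak barycenter is *greatest* if it dominates every weak barycenter in convex order.

This is the notion called "maximal" in [5]. Maximal elements in the usual sense of partial orders always exist. Indeed, one is obtained above any $\eta\in\mathcal B(\mathcal F)$ by maximising $\int\sqrt{1+|x|^2}\,d\eta'$ over the $\eta'\in\mathcal B(\mathcal F)$ that dominate $\eta$. So there is a greatest element exactly when there is only one maximal element.

A *Lipschitz hypersurface* is the graph, in some orthonormal coordinates, of a Lipschitz function $\mathbb R^{d-1}\to\mathbb R$. We call a measure *regular* if it vanishes on all such graphs. This is a usual hypothesis for the existence of Monge maps, and it holds for absolutely continuous (*a.c.*) measures.

**Theorem 1.** *Let $d\ge2$, and let $\nu_1,\dots,\nu_n\in\mathcal P_1(\mathbb R^d)$ be centered and regular. If $\mathcal B(\{\nu_1,\dots,\nu_n\})$ has a greatest element, then that element is one of the $\nu_i$.*

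*Consequently, regular inputs $\nu_1,\dots,\nu_n\in\mathcal P_2(\mathbb R^d)$ have a greatest weak barycenter if and only if there is an $i$ such that $\hat\nu_i\le_c\hat\nu_j$ for all $j$.*

Nothing is assumed about the supports, or about the greatest element itself. The regularity hypothesis is sharp in terms of Hausdorff dimension, see Sec. 5.

The proof has three steps. First, if $\mu$ is greatest, then on $\operatorname{supp}\mu$ every polyhedral convex function is a sum of convex functions, each having the same integral under $\mu$ as under some input. Next, applying this to gauges of simplices shows that $\mu$ is regular. Finally, a regular measure has enough points in its support to carry many functions that admit only trivial decompositions.

### 3.2 Extension to populations

For infinitely many inputs we make the following assumption.

> **(A)** The support of $\mathbb Q$ is $W_2$-compact. Its elements have support $\mathbb R^d$ and have densities bounded by a common constant.

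For instance, (A) holds when the members of any compactly supported population are convolved with a fixed nondegenerate Gaussian.

**Theorem 2.** *Let $d\ge2$ and assume (A). Then $\mathbb Q$ has a greatest weak barycenter if and only if some $\nu_0\in\operatorname{supp}\mathbb Q$ satisfies $\hat\nu_0\le_c\hat\nu$ for all $\nu\in\operatorname{supp}\mathbb Q$.*

### 3.3 Least upper bounds

Exchanging the arguments of $V$, as in [13], replaces common lower bounds by common upper bounds. For these, no regularity is needed.

**Theorem 3.** *Let $d\ge2$, let $C\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $\nu_1,\dots,\nu_n\in\mathcal P_1(C)$. Suppose that, among the laws in $\mathcal P_1(C)$ dominating every $\nu_i$, there is a least one $\rho$, and that $\rho(\partial C)=0$. Then $\rho$ is one of the $\nu_i$.*

*In particular, a finite subset of $\mathcal P_1(\mathbb R^d)$ has a least upper bound if and only if it has a greatest element.*

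### 3.4 Latent variables and experiments

Consider finitely many regular inputs, none of which lies below all the others after centering. By Theorem 1, they have two distinct maximal weak barycenters. In the language of [5], there are two common latent variables that cannot both be recovered as conditional means of a third.

There is also a statistical reading. An *experiment* with $d+1$ states is a family of laws $(P_0,\dots,P_d)$ on a standard Borel space. Under the uniform prior it induces a law of posteriors on the $d$-dimensional simplex, and every law with the correct mean arises in this way. One experiment is less informative than another exactly when their laws of posteriors are in convex order [3].

**Corollary 1.** *Consider finitely many experiments on the same finite set of at least three states.*

1. *If their laws of posteriors are regular, they have an infimum in the Blackwell order only if one of them is less informative than all the others.*
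2. *If in each experiment the laws $P_s$ are mutually absolutely continuous, they have a supremum only if one of them is more informative than all the others.*

## 4 A greatest weak barycenter up to dilation

For a centered law $\nu$ and $0<p<1$, consider the trimmed region of Koshevoy and Mosler [12],
$$K_\nu(p)=\Big\{\frac1p\int x\,\phi\,d\nu:\ 0\le\phi\le1,\ \int\phi\,d\nu=p\Big\}.$$
If $v\in K_\nu(p)$, then $\nu$ dominates the two-point law
$$\tau(v,p)=p\,\delta_v+(1-p)\,\delta_{-pv/(1-p)}.$$

Let $\mathcal F$ be a family of centered log-concave laws, and put $K(p)=\bigcap_{\nu\in\mathcal F}K_\nu(p)$. We show in Appendix D that the compact sets $K(e^{-k})$, $k\ge1$, all span the same subspace $E$. Let $r=\dim E$. For each $k$, choose $v_{k1},\dots,v_{kr}\in K(e^{-k})$ maximising the absolute value of the determinant in $E$, as in the construction of an Auerbach basis. Set
$$\mu=\sum_{k\ge1}\frac{2^{-k}}r\sum_{i=1}^r\tau(v_{ki},e^{-k}),\tag{1}$$
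or $\mu=\delta_0$ if $r=0$.

**Theorem 4.** *Let $\mathcal F$ be any nonempty family of centered log-concave laws on $\mathbb R^d$. The law (1) belongs to $\mathcal B(\mathcal F)$. If $Z\sim\mu$ and $\epsilon$ is an independent uniform sign, then*
$$\eta\le_c\operatorname{Law}(40d\,\epsilon Z)\qquad\text{for all }\eta\in\mathcal B(\mathcal F).\tag{2}$$

When the laws in $\mathcal F$ are symmetric, the law of $\epsilon Z$ is itself in $\mathcal B(\mathcal F)$, so a dilation alone suffices. Domination up to dilation by a fixed Gaussian or Laplace law has been studied recently, see [11] and the references there. In Theorem 4, the dominating law has to be found among the common lower bounds of an arbitrary family.

## 5 Examples

**Distant perturbations.** Let $\gamma$ be the standard Gaussian law, and fix two small balls far apart. For $i=1,2$, obtain $\nu_i$ by adding a small, bounded, centered and nonzero independent noise to the samples of $\gamma$ that fall in the $i$-th ball. On the line, $\gamma$ is the infimum of $\nu_1$ and $\nu_2$, because each function $|x-t|$ has the same integral under $\gamma$ as under one of them. In the plane, Theorem 1 gives a common lower bound that $\gamma$ does not dominate, however small and distant the perturbations are.

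**Mass on hypersurfaces.** Let $d\ge2$, and let $\mu$ be uniform on the vertices $s_0,\dots,s_d$ of a simplex $T$ with centroid $0$. Let $H_j$ be the hyperplane spanned by the vertices other than $s_j$. Define $\nu_j$ by spreading the atom $s_j$ uniformly on a small ball around it, and each other atom uniformly on a small $(d-1)$-dimensional ball of $H_j$ around it. Then $\mu\le_c\nu_j$ and $\mu\ne\nu_j$.

Each $\nu_j$ lies on one side of $H_j$. Every common lower bound is therefore carried by $T$, and so is dominated by $\mu$. Hence Theorem 1 fails for these inputs, although they vanish on all sets of Hausdorff dimension less than $d-1$.

**The order $d$ in Theorem 4.** For $s\in\{-1,1\}^d$, let $\nu_s$ be the law of $Us/d+3G$. Here $U$ is uniform on $[-4,4]$, and $G$ is an independent standard Gaussian vector of $s^\perp$. These laws are symmetric and log-concave.

Conditioning on the sign of $U$, or of a linear form in $G$, shows that $K_{\nu_s}(1/2)$ contains $\pm2s/d$ and the ball of radius $2$ in $s^\perp$. By convexity it contains each basis vector $e_i$. Thus each $\frac12(\delta_{e_i}+\delta_{-e_i})$ is a common lower bound.

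On the other hand, if the law of $Z$ is a common lower bound, then $|\langle s,Z\rangle|\le4$ for all $s$, that is, $\sum_i|Z_i|\le4$. If (2) holds with a factor $\lambda$ in place of $40d$, then $\lambda\,\mathbb E|Z_i|\ge1$ for every $i$. Therefore $\lambda\ge d/4$.

**No factor without log-concavity.** For $1\le k\le n$, let $\xi_k$ take each of the values $\pm2^k$ with probability $4^{-k}/2$, and the value $0$ otherwise. The law $\eta_k$ of $(\xi_k,\xi_k^2-1)$ is centered. The convex hull $P$ of the supports of $\eta_1,\dots,\eta_n$ is a polygon contained in $\{x_2\ge x_1^2-1\}$.

Write $P$ as a finite intersection of triangles, and take as inputs the centered laws on their vertex sets. The common lower bounds are exactly the centered laws on $P$. They include the $\eta_k$, and they all satisfy $\mathbb EZ_1^2\le1$.

The even convex functions $f_k(x)=2^k(|x_1|-2^{k-1})_+$ satisfy $\int f_k\,d\eta_k=1/2$ and $\sum_kf_k(x)\le4x_1^2$. A factor $\lambda$ in (2) thus requires $n/2\le4\lambda^2$. No bound depending only on the dimension is possible, even in the plane.

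## 6 Discussion

For finitely many regular inputs in dimension at least two, a greatest weak barycenter is either a translated input or does not exist. Outside the first case, a method that returns a single weak barycenter must discard some of the shared geometry, and Theorem 4 measures the unavoidable loss for log-concave inputs.

Three questions remain open. Singular inputs can have nontrivial infima, and we have not classified them. We do not know whether full support can be removed from (A). Nor do we know whether the random sign in Theorem 4 is needed for nonsymmetric log-concave families.

## A Additional mathematical background

### A.1 Convex order

We use three standard facts.

**(F1)** Let $(X,Y)$ be a martingale coupling, let $f$ be convex and Lipschitz, and let $q$ be a measurable selection of $\partial f$. If $\mathbb Ef(X)=\mathbb Ef(Y)$, then $f(Y)=f(X)+\langle q(X),Y-X\rangle$ a.s. It follows that $\mathbb E[f(Y)|X]=f(X)$ and $q(X)\in\partial f(Y)$. If $f$ is strictly convex, then $X=Y$.

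**(F2)** If $\eta\le_c\nu$ and $\nu$ is carried by an open or a closed convex set, then so is $\eta$.

**(F3)** Let $\phi_1,\dots,\phi_m\ge0$ be measurable with sum $1$, and write $\int(1,x)\phi_j\,d\nu=(w_j,w_jb_j)$. Then $\sum_jw_j\delta_{b_j}\le_c\nu$.

*Proof of Lemma 1.* Separating the means in $W_2^2$ gives
$$V(\mu|\nu)=V(\hat\mu|\hat\nu)+|m(\mu)-m(\nu)|^2.$$
The integrals of the two terms can be minimised independently. The first term vanishes exactly when $\hat\mu\le_c\hat\nu$, and $\hat\mu=\delta_0$ achieves this for all $\nu$. This condition is closed in $\nu$, so it holds $\mathbb Q$-a.e. if and only if it holds on $\operatorname{supp}\mathbb Q$. ∎

### A.2 Polyhedral functions

For a tuple $L=(\ell_1,\dots,\ell_m)$ of affine functions, put $f_L=\max_j\ell_j$. The *wall* between $j$ and $k$ is the convex set $\{\ell_j=\ell_k=f_L\}$. We write $L'\equiv tL$ if the affine function $\ell'_j-t\ell_j$ does not depend on $j$.

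Suppose that the $\ell_j$ which are maximal at a point $v$ have affinely independent gradients. Then the wall between any two of them contains $v$ and has dimension $d-1$. To see this, use their differences as part of an affine coordinate system at $v$.

A *block* is a set of at least three indices whose gradients are affinely independent. A *linked cover* of $L$ is a family of blocks that covers all the indices, and in which any two blocks are joined by a chain whose consecutive members share at least two indices.

**Lemma 2.** *Let $L$ have a linked cover. If $\ell'_j-\ell'_k$ is a scalar multiple of $\ell_j-\ell_k$ whenever $j$ and $k$ lie in a common block, then $L'\equiv tL$ for some $t\in\mathbb R$.*

*Proof.* Call the scalars $t_{jk}$. For three indices in a block,
$$(t_{jk}-t_{jl})(\ell_j-\ell_k)+(t_{kl}-t_{jl})(\ell_k-\ell_l)=0.$$
By independence, the three scalars agree. So on each block $\ell'_j=t\ell_j+\ell$, for one scalar $t$ and one affine function $\ell$. Any two indices of the block determine $(t,\ell)$, so this pair is the same for all blocks. ∎

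### A.3 Generic triangulations

Let $p_1,\dots,p_m$ be distinct points affinely spanning $\mathbb R^d$, with $d\ge2$. For $c\in\mathbb R^m$, let $L(c)$ be the tuple $\ell_j=\langle p_j,\cdot\rangle-c_j$.

If $\sigma$ is a set of $d+1$ indices with affinely independent $p_j$, then the $\ell_j$, $j\in\sigma$, coincide at a unique point $v_\sigma(c)$. The map $v_\sigma:\mathbb R^m\to\mathbb R^d$ is linear and surjective. We call $\sigma$ *active* if these $\ell_j$ are maximal at $v_\sigma(c)$. This is a closed condition on $c$.

For $c$ outside finitely many hyperplanes, no $d+2$ of the $\ell_j$ coincide at a point. We call such $c$ *generic*. The active sets then correspond to the lower facets of $\operatorname{conv}\{(p_j,c_j)\}$, and they triangulate $\operatorname{conv}\{p_j\}$. Indices belonging to no active set can be deleted without changing $f_{L(c)}$.

Any two simplices of a triangulated convex polytope are joined by a chain in which neighbours share $d\ge2$ vertices. So, after this deletion, the active sets form a linked cover. For $j\ne k$ in an active set $\sigma$, the wall has dimension $d-1$ and contains $v_\sigma(c)$.

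## B Proofs of Sections 3.1 and 3.2

Throughout this appendix, $d\ge2$ and $\mathcal F$ is a $W_1$-compact family of centered regular laws. We assume that $\mathcal B(\mathcal F)$ has a greatest element $\mu$, and we write $S=\operatorname{supp}\mu$. By Lemma 1, both theorems amount to showing that $\mu\in\mathcal F$, the converse implications being immediate.

For a convex Lipschitz function $f$, set
$$\Delta(f)=\min_{\nu\in\mathcal F}\int f\,d(\nu-\mu)\ \ge0.$$
We call $f$ *saturated* if $\Delta(f)=0$, and *saturated by* $\nu$ if $\int f\,d\nu=\int f\,d\mu$. Saturation is preserved under multiplication by positive constants and under addition of affine functions. It is also preserved under limits in the norm $\|f\|_*=\sup_x|f(x)|/(1+|x|)$, because $\Delta$ is Lipschitz for this norm.

**Lemma 3 (splitting).** *Every tuple $L$ is a finite sum of tuples $L^i=(\ell^i_j)_j$ such that each $f_{L^i}$ is saturated and $\sum_if_{L^i}=f_L$ on $S$.*

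*Proof.* After subtracting a common affine function, we may assume that $L$ lies in the finite-dimensional space $\mathcal L=\{L:\sum_j\ell_j=0\}$. For any integrable law $\nu$, the function $H_\nu(L)=\int f_L\,d\nu$ is sublinear on $\mathcal L$.

If $L\in\mathcal L$ is nonzero, then $f_L\ge0$ and its zero set lies in a hyperplane. Regularity and compactness therefore give $c>0$ such that $H_\nu(L)\ge c\|L\|$ for all $\nu\in\mathcal F$ and $L\in\mathcal L$. Define
$$G(L)=\inf\Big\{\sum_{i=1}^NH_{\nu^i}(L^i):\ N\ge1,\ \nu^i\in\mathcal F,\ L^i\in\mathcal L,\ \sum_iL^i=L\Big\}.$$
By Carathéodory's theorem for cones in $\mathcal L\times\mathbb R$, we can fix $N=\dim\mathcal L+1$. The lower bound on $H_\nu$ and the compactness of $\mathcal F$ then show that the infimum is attained. The function $G$ is sublinear, and $H_\mu\le G\le H_\nu$ for all $\nu\in\mathcal F$.

We claim that $G=H_\mu$. Fix $L$. By the Hahn–Banach theorem, there is a linear form $z\le G$ with $z(L)=G(L)$. For $\nu\in\mathcal F$, consider the linear forms
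$$L'\mapsto\sum_j\int\ell'_j\,\phi_j\,d\nu,$$
where $(\phi_j)$ is as in (F3). They make up a compact convex set with support function $H_\nu$. Since $z\le H_\nu$, the form $z$ belongs to this set.

Put $y_j=\int(1,x)\phi_j\,d\nu$ for a family $(\phi_j)$ representing $z$. The form $z$ determines the differences $y_j-y_k$, and $\sum_jy_j=(1,0)$. Hence the vectors $y_j=(w_j,w_jb_j)$ do not depend on $\nu$. By (F3), the law $\eta=\sum_jw_j\delta_{b_j}$ belongs to $\mathcal B(\mathcal F)$, so $\eta\le_c\mu$. Therefore
$$G(L)=\sum_jw_j\ell_j(b_j)\le H_\eta(L)\le H_\mu(L),$$
which proves the claim.

For an optimal decomposition we now have
$$H_\mu(L)=\sum_iH_{\nu^i}(L^i)\ge\sum_iH_\mu(L^i)\ge H_\mu(L).$$
Equality in the first inequality gives saturation. Equality in the second shows that the continuous nonnegative function $\sum_if_{L^i}-f_L$ vanishes on $S$. ∎

We will use two properties of such a splitting. First, summing the inequalities $\ell^i_j\le f_{L^i}$ over $i$ shows that
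$$\sum_if_{L^i}(x)=\ell_j(x)\quad\Longrightarrow\quad f_{L^i}(x)=\ell^i_j(x)\ \text{ for all }i.\tag{3}$$
Second, if the $\ell_j$ are not all equal, then
$$L^i\equiv t_iL\ \text{ for all }i\quad\Longrightarrow\quad f_L\text{ is saturated}.\tag{4}$$
Indeed, in that case $\sum_it_i=1$, so some $t_i$ is positive.

**Lemma 4 (regularity of the infimum).** *Suppose that a locally finite measure $\theta$ satisfies $\nu(A)\le\theta(A)$ for all $\nu\in\mathcal F$ and all Borel sets $A$. Suppose also that there are only finitely many distinct sets $C_\nu=\overline{\operatorname{conv}}\operatorname{supp}\nu$, $\nu\in\mathcal F$. Then $\mu\ll\theta$.*

*Proof.* Let $\ell$ be a nonconstant affine function. Splitting $(\ell,-\ell)$ and setting $\ell^i=(\ell^i_1-\ell^i_2)/2$, we obtain
$$\ell=\sum_i\ell^i,\qquad\sum_i|\ell^i|=|\ell|\ \text{ on }S,\qquad\text{each }|\ell^i|\text{ saturated}.$$
Choose an $\ell^i$ that is not identically zero, call it $\tilde\ell$, and let $\nu\in\mathcal F$ saturate $|\tilde\ell|$. The function $\tilde\ell$ vanishes on $S\cap\{\ell=0\}$.

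*Step 1: hyperplanes.* By (F1), we have $\mu(\ell=0)\le\nu(\tilde\ell=0)=0$. So $\mu$ charges no hyperplane, and $C=\overline{\operatorname{conv}}\,S$ has nonempty interior.

*Step 2: the boundary of $C$.* Let $x\in S\cap\partial C$, and choose $\ell$ with $\ell\ge0$ on $S$ and $\ell(x)=0$. Then $\tilde\ell\ge0$ on $S$ and $\tilde\ell(x)=0$. Saturation gives $\int(|\tilde\ell|-\tilde\ell)\,d\nu=0$. Hence $\tilde\ell\ge0$ on $C_\nu$, and $x\notin\operatorname{int}C_\nu$.

The boundary of a convex set is covered by countably many Lipschitz hypersurfaces. So every $\nu\in\mathcal F$ is carried by $\operatorname{int}C_\nu$, and by (F2) so is $\mu$. As there are finitely many sets $C_\nu$, we get $\mu(\partial C)=0$.

*Step 3: gauges of simplices.* Let $S_0$ be a countable dense subset of $S$, so that $\operatorname{int}C\subset\operatorname{conv}S_0$. By Steps 1 and 2 and Carathéodory's theorem, $\mu$-almost every $x\in S$ is interior to a simplex with vertices $s_0,\dots,s_d\in S_0$. Fix such a point. Let $\beta_j$ be the barycentric coordinates of the simplex, and put
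$$\ell_j=1-\beta_j/\beta_j(x),\qquad 0\le j\le d.$$
Then $f_L$ is the gauge of the simplex about $x$, so $c|y-x|\le f_L(y)\le c'|y-x|$ for some $c,c'>0$. All the $\ell_j$ are maximal at $x$, and $\ell_j$ is maximal at $s_k$ whenever $k\ne j$.

Split $L$, and let $e^i$ be the affine function agreeing with $f_{L^i}$ at $s_0,\dots,s_d$. By (3), the function $\ell^i_j-e^i$ vanishes at $s_k$ for $k\ne j$, and its value $-t_i$ at $x$ does not depend on $j$. Thus $\ell^i_j-e^i=t_i(\ell_j-1)$. By (4), $f_L$ is saturated by some $\nu\in\mathcal F$.

For a martingale coupling of $\mu$ and this $\nu$, (F1) gives
$$\mathbb E\big[\,|Y-x|\ \big|\ X\big]\le(c'/c)\,|X-x|.$$
Markov's inequality then shows that, for any integer $\kappa\ge2c'/c$,
$$\mu(B(x,r))\le2\,\theta(\bar B(x,\kappa r))\qquad\text{for all }r>0.\tag{5}$$

*Step 4: covering.* Let $S_\kappa$ be the set of points satisfying (5). It is closed, because the left side of (5) is lower semicontinuous in $x$ and the right side is upper semicontinuous. By Step 3, $\mu(\bigcup_\kappa S_\kappa)=1$.

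Let $A\subset S_\kappa$ be compact with $\theta(A)=0$. Cover it by the balls of radius $r$ centered on a maximal $r$-separated subset of $A$. The closed balls of radius $\kappa r$ with the same centers overlap at most $(2\kappa+1)^d$ times. Hence
$$\mu(A)\le2(2\kappa+1)^d\,\theta\big(A+\bar B(0,\kappa r)\big)\longrightarrow0\qquad\text{as }r\to0.$$
The lemma follows by inner regularity. ∎

A *sector* is a set $\{tw:0<t<r,\ w\in O\}$, where $r>0$ and $O$ is a nonempty open subset of the unit sphere. Let $S^*$ be the set of $v\in S$ such that $S$ meets $v+U$ for every sector $U$.

**Lemma 5 (rigidity).** *Let $L$ have a linked cover. Suppose that, for any two indices in a common block, the wall has dimension $d-1$ and meets $S^*$. Then $f_L$ is saturated.*

*Proof.* Split $L$. The function $D=\sum_if_{L^i}-f_L$ is continuous and nonnegative, and it vanishes on $S$. Let $v\in S^*$. Since all the functions involved are polyhedral, $D(v+\cdot)$ agrees near $0$ with a positively homogeneous function. If that function were positive somewhere, $D$ would be positive on $v+U$ for some sector $U$, which is impossible. So $D$ vanishes near $v$.

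Now let $j,k$ lie in a common block, and take $v\in S^*$ in their wall. By (3), $\ell^i_j=\ell^i_k$ on the part of the wall near $v$. That part affinely spans the hyperplane $\{\ell_j=\ell_k\}$. Thus $\ell^i_j-\ell^i_k$ is a multiple of $\ell_j-\ell_k$, and Lemma 2 and (4) apply. ∎

*Proof of Theorem 1.* Lemma 4 with $\theta=\sum_i\nu_i$ shows that $\mu$ is regular.

We first check that $\mu(S^*)=1$. In the definition of $S^*$, countably many sectors $U$ with $O$ a spherical cap suffice. Fix one, of radius $r$. Any subset of diameter less than $r$ of the closed set $\{v\in S:S\cap(v+U)=\emptyset\}$ has no chord with direction in $O$. It therefore lies in a Lipschitz hypersurface, and is $\mu$-null. This gives $\mu(S^*)=1$. In particular, for $v\in S^*$ every set $v+U$ meets $S^*$, since it is open and has positive mass.

We claim that *$x\mapsto|x-a|$ is saturated for every $a\in S^*$.*

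Suppose first that $d\ge3$. Take a simplicial $d$-polytope with vertices $p_j$, and put $\ell_j(x)=\langle p_j,x-a\rangle$. The vertex sets of its facets are blocks. They form a linked cover, because adjacent facets share $d-1\ge2$ vertices. Two vertices of a facet span an edge, and their wall is the normal cone of that edge translated by $a$. It has dimension $d-1$ and contains $a$. By Lemma 5, $f_L$ is saturated. Letting the polytope tend to the unit ball proves the claim.

Suppose now that $d=2$. Let $J$ be the rotation by $\pi/2$. The points
$$p(\alpha)=2\cos\alpha\,(\cos\alpha,\sin\alpha),\qquad|\alpha|<\pi/2,$$
describe the unit circle centered at $e_1$, with the origin removed. Cut the range of $\alpha$ into $m\ge2$ consecutive open intervals $I_1,\dots,I_m$ of equal length. Take $\alpha_1\in I_1$ and $v_1=a$. For $k=2,\dots,m$, the sector property lets us choose $v_k\in S^*$, $\alpha_k\in I_k$ and $s_k>0$ with
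$$v_k-v_{k-1}=s_k\,Jp(\alpha_k),\qquad|v_k-v_{k-1}|<m^{-2}.$$
Put $\ell_0=0$ and $\ell_k(x)=\langle p(\alpha_k),x-v_k\rangle$.

The number $\langle p(\alpha_j),Jp(\alpha_l)\rangle$ has the sign of $j-l$. Summing the increments between $v_k$ and $v_j$, we see that for $1\le k<m$ the functions $\ell_0,\ell_k,\ell_{k+1}$ vanish at $v_k$, and that all the others are negative there. The sets $\{0,k,k+1\}$ therefore form a linked cover to which Lemma 5 applies. As $m\to\infty$, $f_L$ converges in $\|\cdot\|_*$ to $|x-a|+\langle e_1,x-a\rangle$. This proves the claim.

To conclude, let $A_i$ be the set of $a\in S^*$ for which $|x-a|$ is saturated by $\nu_i$. The sets $A_1,\dots,A_n$ cover $S^*$, and $\mu$ charges no line. So some $A_i$ contains three noncollinear points $a_1,a_2,a_3$. The function $\sum_k|x-a_k|$ is strictly convex and is saturated by $\nu_i$. By (F1), $\mu=\nu_i$. ∎

The last step used the finiteness of the family. For populations, we instead approximate one strictly convex function by functions to which Lemma 5 applies.

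*Proof of Theorem 2.* The family $\mathcal F=\mathcal F_{\mathbb Q}$ is $W_1$-compact. Lemma 4, with $\theta$ a multiple of Lebesgue measure, shows that $\mu$ is a.c. Let $S^1$ be the set of Lebesgue density points of $S$. Then $S^1\subset S^*$, the set $S\setminus S^1$ is Lebesgue-null, and $\mu(S^1)=1$.

Put $g(x)=\sqrt{1+|x|^2}$ and $P=[-1,1]^d$. For a finite nonempty set $A\subset S^1$, define
$$\psi(p)=\max_{a\in A}\big(\langle p,a\rangle-g(a)\big),\qquad g_A(x)=\max_{p\in P}\big(\langle p,x\rangle-\psi(p)\big).$$
Taking $p=\nabla g(x)$ gives $g_A\ge g$. Also $g_A(x)\le g(a)+\sqrt d\,|x-a|$ for every $a\in A$. Hence
$$0\le g_A-g\le2\sqrt d\,\operatorname{dist}(\cdot,A).\tag{6}$$

We show that $g_A$ is saturated. Let $p_1,\dots,p_m$ be the vertices of the domains of linearity of $\psi$ in $P$, and let $c^0_j=\psi(p_j)$. In the notation of Appendix A.3, $g_A=f_{L(c^0)}$.

Suppose that $\sigma$ is active for $c^0$, and put $v=v_\sigma(c^0)$. The concave function $\langle\cdot,v\rangle-\psi$ attains its maximum over $P$ on the whole simplex $\operatorname{conv}\{p_j:j\in\sigma\}$. So $\nabla\psi=v$ on an open set, which forces $v\in A$.

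Now let $c=c^0+\varepsilon\xi$, where $\xi$ is a standard Gaussian vector. Almost surely, $c$ is generic. With probability tending to $1$ as $\varepsilon\to0$, every set active for $c$ is active for $c^0$. For each $\sigma$ active for $c^0$,
$$v_\sigma(c)=v_\sigma(c^0)+\varepsilon\,v_\sigma(\xi),$$
where $v_\sigma(c^0)$ is a density point of $S^1$ and $v_\sigma(\xi)$ has a density. Thus $v_\sigma(c)\in S^1$ with probability tending to $1$.

There are therefore generic vectors $c$, arbitrarily close to $c^0$, such that $v_\sigma(c)\in S^1$ for every set $\sigma$ active for $c$. For these, $f_{L(c)}$ is saturated by Lemma 5. So is their uniform limit $g_A$.

Finally, since $g\le g_A$ and $g_A$ is saturated, we have $\Delta(g)\le\int(g_A-g)\,d\mu$. Let $A$ increase to a countable dense subset of $S^1$. By (6) and dominated convergence, $\Delta(g)=0$. As $g$ is strictly convex, (F1) gives $\mu\in\mathcal F$. ∎

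## C Proofs of Sections 3.3 and 3.4

*Proof of Theorem 3.* Let $\Omega=\operatorname{int}C$. By (F2), all the $\nu_i$ are carried by $\Omega$. After a translation, their common mean is $0\in\Omega$. Suppose that $\rho\ne\nu_i$ for every $i$.

*Step 1: a test function.* For each $i$, take a martingale coupling $(Y,Z)$ of $\nu_i$ and $\rho$, and let $Z'$ be a conditionally independent copy of $Z$ given $Y$. Since $\rho\ne\nu_i$, the support of the law of $(Z,Z')$ contains a pair of distinct points of $\Omega$. Choose one such pair for each $i$, and list the distinct points obtained as $x_1,\dots,x_m\in\Omega\cap\operatorname{supp}\rho$.

Choose a linear surjection $\pi:\mathbb R^d\to\mathbb R^2$ that is injective on these points. Choose $b\in\Omega$ such that $\pi(b)$ lies on no line through two of their images. The unit vectors $p_j=\pi(x_j-b)/|\pi(x_j-b)|$ are then distinct. Put
$$\ell_j(x)=\langle p_j,\pi(x-b)\rangle-c_j,\qquad f=f_L.$$
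For small $c$, the function $\ell_j$ is the only maximal one at $x_j$. If $m\ge3$, take $c$ small and generic. The $p_j$ are in convex position, so each is used in the triangulation of Appendix A.3. Thus $L$ has a linked cover whose walls have dimension $d-1$ and meet $\Omega$. If $m=2$, take $c=0$, so that the single wall is a hyperplane through $b$.

For each $i$, with positive probability $f$ is differentiable at $Z$ and $Z'$ with different gradients. On that event, no vector $q(Y)$ is a subgradient at both points. By (F1),
$$\int f\,d\nu_i<\int f\,d\rho\qquad\text{for every }i.\tag{7}$$

*Step 2: duality.* By the de la Vallée Poussin criterion, there is a convex superlinear function $\Theta\ge0$ with $\int\Theta\,d\rho<\infty$. Fix $0<\varepsilon<1$. For laws $\rho'$ on $C$ that integrate $\Theta$, and convex Lipschitz functions $f_1,\dots,f_n$, consider
$$\Phi(\rho',(f_i))=\int\Big(f+\varepsilon\Theta-\sum_if_i\Big)\,d\rho'+\sum_i\int f_i\,d\nu_i.$$
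The supremum over $(f_i)$ is infinite unless $\rho'$ dominates every $\nu_i$. Since $\rho$ is the least such law, $\inf\sup\Phi\ge\int f\,d\rho$.

The function $\Phi$ is affine in each argument, and its sublevel sets in $\rho'$ are $W_1$-compact. Under these conditions the lopsided minimax theorem [1, Ch. 6] gives $\inf\sup\Phi=\sup\inf\Phi$. After adding a constant to one of the functions, we obtain convex Lipschitz $f_i^\varepsilon$ with
$$F^\varepsilon:=\sum_if_i^\varepsilon\le f+\varepsilon\Theta\ \text{ on }C,\qquad\sum_i\int f^\varepsilon_i\,d\nu_i\ge\int f\,d\rho-\varepsilon.$$
It follows that
$$\int(f+\varepsilon\Theta-F^\varepsilon)\,d\rho+\sum_i\int f_i^\varepsilon\,d(\rho-\nu_i)\le\varepsilon\Big(1+\int\Theta\,d\rho\Big),\tag{8}$$
where every term on the left is nonnegative.

*Step 3: passing to the limit.* By (8), $F^\varepsilon\to f$ holds $\rho$-a.e. along a sequence $\varepsilon\to0$. The convex functions $F^\varepsilon$ are locally uniformly bounded above on $\Omega$ and converge at a point of $\Omega$. They are therefore locally uniformly bounded there.

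Subtract from $f_i^\varepsilon$ a supporting affine function at $0$, and call the result $g_i^\varepsilon\ge0$. Then $F^\varepsilon=e^\varepsilon+\sum_ig_i^\varepsilon$, where $e^\varepsilon$ is an affine function supporting $F^\varepsilon$ at $0$. The coefficients of $e^\varepsilon$ are bounded, so for some constant $M$,
$$0\le g_i^\varepsilon\le\Theta+M(1+|x|)\quad\text{on }C.$$
This bound is integrable for $\rho$ and for each $\nu_i$.

Extract locally uniform limits $e$ and $g_i$ on $\Omega$. By (8) and dominated convergence,
$$e+\sum_ig_i\le f\ \text{ on }\Omega,\quad\text{with equality on }\Omega\cap\operatorname{supp}\rho,\qquad\int g_i\,d\rho=\int g_i\,d\nu_i.$$

*Step 4: rigidity.* Let $\Omega_j$ be the open convex subset of $\Omega$ on which only $\ell_j$ is maximal. On $\Omega_j$, the convex function $e+\sum_ig_i$ lies below $\ell_j$ and touches it at $x_j$, so it equals $\ell_j$. Each $g_i$ is therefore affine on $\Omega_j$, say equal to $\ell^i_j$.

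By continuity, $\ell^i_j=\ell^i_k$ on the part of the corresponding wall that lies in $\Omega$. Lemma 2 gives $L^i\equiv t_iL$, and this is immediate if $m=2$. Thus $g_i-t_if$ is affine on $\Omega$, and $\sum_it_i=1$. For an index with $t_i\ne0$ we get $\int f\,d\rho=\int f\,d\nu_i$, contradicting (7). ∎

*Proof of Corollary 1.* By (F2), every lower bound of a law on the simplex is carried by the simplex. So the first part follows from Theorem 1.

For the second part, run all the experiments independently given the state. The resulting experiment is an upper bound, and its posteriors lie almost surely in the interior of the simplex. By (F2), the same is true of a least upper bound. Theorem 3 then applies, with $C$ the simplex. ∎

## D Proofs of Section 4

*Proof of Theorem 4.* Let $Y\sim\nu$ be centered, and let $q$ be the nonincreasing rearrangement of $\langle u,Y\rangle$ on $(0,1)$. The support function of the compact convex set $K_\nu(p)$ is
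$$h_\nu(p,u)=\frac1p\int_0^pq(s)\,ds=\min_{t\in\mathbb R}\Big(t+\frac1p\,\mathbb E(\langle u,Y\rangle-t)_+\Big).$$
So $K_\nu(p)$ contains $0$, decreases with $p$, and increases with $\nu$ in convex order.

Suppose that $\nu$ is log-concave. Then the survival function of $\langle u,Y\rangle$ is log-concave, so $s\mapsto q(e^{-s})$ is concave. Hence
$$s\mapsto h_\nu(e^{-s},u)=\int_0^\infty q(e^{-s-t})\,e^{-t}\,dt$$
is concave, and it vanishes at $s=0$. It follows that $K_\nu(p^3)\subset3K_\nu(p)$. For every $\eta\in\mathcal B(\mathcal F)$ we obtain
$$K_\eta(p^3)\subset K(p^3)\subset3K(p).\tag{9}$$
In particular, all the sets $K(e^{-k})$ span the same subspace $E$. This subspace carries $\eta$, because $h_\eta(e^{-1},u)=0$ for $u\perp E$. We may therefore assume that $r\ge1$. By (F3), the law (1) is a mixture of elements of $\mathcal B(\mathcal F)$, so it belongs to $\mathcal B(\mathcal F)$.

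*Tails of the coordinates.* Let $u_{k1},\dots,u_{kr}$ be the basis of $E^*$ dual to $v_{k1},\dots,v_{kr}$. By maximality of the determinant, $|u_{ki}|\le1$ on $K(e^{-k})$.

Fix $X\sim\eta\in\mathcal B(\mathcal F)$, $u=\pm u_{ki}$ and $\delta=e^{-3k}$. Let $I(s)$ be the integral over $(0,s)$ of the nonincreasing rearrangement of $u(X)$. It is concave with $I(0)=I(1)=0$, and (9) gives $I(\delta)\le3\delta$. So $s=\mathbb P(u(X)>3)$ is at most $\delta$, and
$$\mathbb E(u(X)-3)_+\le I(s)\le\frac{I(\delta)}{1-\delta}\le\frac72\,\delta.$$
Adding the bounds for the two signs gives
$$\mathbb E\big(|u_{ki}(X)|-3\big)_+\le7e^{-3k}.\tag{10}$$

*Choice of a scale.* By (10) and Markov's inequality, $\sum_i|u_{ki}(X)|\le10r$ with probability at least $1-e^{-3k}$. Let $\kappa$ be the first $k\ge1$ for which this inequality holds. Then $\kappa$ is a.s. finite and $\mathbb P(\kappa=k)\le e^{-3(k-1)}$. Using (10) again,
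$$\mathbb E\big[|u_{ki}(X)|\,\mathbf 1_{\kappa=k}\big]\le(3e^3+7)\,e^{-3k}\le20\cdot2^{-k}e^{-k}.\tag{11}$$

*Comparison.* Let $f$ be even and convex with $f(0)=0$, so that $f\ge0$. Put $\lambda=20d$. On $\{\kappa=k\}$, the vector $X=\sum_iu_{ki}(X)v_{ki}$ is a convex combination of $0$ and of points $\pm\lambda v_{ki}$, the latter with weights $|u_{ki}(X)|/\lambda$. By (11),
$$\mathbb Ef(X)\le\sum_{k,i}\frac{\mathbb E[|u_{ki}(X)|\mathbf 1_{\kappa=k}]}{\lambda}\,f(\lambda v_{ki})\le\sum_{k,i}\frac{2^{-k}e^{-k}}r\,f(\lambda v_{ki})\le\mathbb Ef(\lambda Z).$$

Finally, let $g$ be any convex function with $g(0)=0$, and apply this to $f(x)=\frac12\big(g(2x)+g(-2x)\big)$. If $X'$ is an independent copy of $X$, then
$$\mathbb Eg(X)\le\mathbb Eg(X-X')\le\mathbb Ef(X)\le\mathbb Ef(\lambda Z)=\mathbb Eg(40d\,\epsilon Z).$$
This is (2). ∎
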